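# A Fourth-Root Lower Bound for Tag Completion by Nuclear-Norm Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Feng, Jin and Jain recover an $m\times n$ tag probability matrix of rank $r$ from $m_*$ tags per image by maximizing a multinomial likelihood with a nuclear norm penalty. Their guarantee deteriorates as the probabilities become uneven. We show that the estimator itself deteriorates. Our lower bounds hold when $m_*$ is large, $m\ge m_*^{100}$ and $n\ge m^{100}$, simultaneously for all positive values of the regularization parameter. For every $\zeta>0$ we construct a matrix of bounded rank, with entries $O(1/m)$ and equally frequent tags, on which the $\ell_1$ error per image is at least $m_*^{-1/4-\zeta}$. The square loss with the same penalty has error $O(m_*^{-1/2})$ on this matrix. Conversely, when the known upper bound on the entries is added as a constraint, the likelihood attains $O(m_*^{-1/4})$ with no lower bound on the entries. For this capped estimator we also reduce the dependence of the squared error on the ratio of the extreme probabilities from quadratic to linear, and we show that linear dependence is necessary.

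**Keywords:** Tag completion, nuclear norm, multinomial likelihood, low rank matrix recovery, lower bounds.

## 1 Introduction

An image in a shared collection carries a few tags from a large vocabulary. Feng et al. [7] model these tags as independent draws from the columns of a low rank probability matrix $P$. Their method, TCMR, is built on the multinomial likelihood with a nuclear norm penalty. They prefer the likelihood to the square loss, which they regard as unsuited to multinomial data.

For this estimator, Theorem 1 of [7] states an error bound of order
$$r\theta^2\log(n+m)/m_*,\qquad \theta\le\mu_+/\mu_-,$$
where $\mu_-$ and $\mu_+$ bound the entries of $P$. We read it as a bound on the *squared* $\ell_1$ error per image, since Lemma 1 of [7] needs a square on its right side. Nothing below relies on that theorem.

The factor $\theta$ matters in tagging, because many tags are almost impossible for a given image. We ask how much of it a better analysis or better tuning could remove, and we give three answers.

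First, once the entries of the estimate are capped at $\mu_+$, the squared error is
$$O\Big(\min\Big\{\frac{r\mu_+}{\mu_-m_*},\ \sqrt{\frac{rm\mu_+}{m_*}}\Big\}\Big)$$
for large collections. Second, the linear dependence on $\mu_+/\mu_-$ cannot be improved. Finally, and this is the main result, the slow second term has the best exponent of $m_*$ that can hold for all fixed ranks. With large vocabularies and collections, the likelihood may need almost $\delta^{-4}$ tags per image to reach $\ell_1$ error $\delta$, on matrices where the square loss needs $O(\delta^{-2})$. Both lower bounds hold with or without the cap, even if the regularization parameter is chosen with knowledge of the data and of $P$.

The main example is $P_{ji}\propto(x_j\cdot z_i)^{2\nu}$, for points $x_j,z_i$ on a sphere. A strong penalty biases the estimate. A weak penalty lets it explain improbable tags by isolated spikes, which distorts the fit in the thin band where $P$ is nearly zero. The band has very little mass. However, a matrix of moderate nuclear norm cannot be distorted in this way on the band alone. The distortion spreads, and its $\ell_1$ size is almost the *square root* of the mass of the band.

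Section 2 discusses earlier work, and Section 3 defines the estimator. Section 4 states the results and proves the upper bound and the supporting lemmas. Section 5 constructs the hard matrices, and Section 6 concludes.

## 2 Related Work

**Penalized Multinomial Likelihood.** The closest analyses after [7] are those of Cao, Zhang and Li [5] for composition matrices and Zhu et al. [17] for Markov chains. They obtain nearly minimax rates when the probabilities, or the nonzero probabilities, are within constant factors of uniform. Zhu et al. remark that such constraints come from their analysis and may be unnecessary in practice. We show that small probabilities change the rate. Our upper bound uses the convex combination device for likelihoods [15] and the contraction argument for Lipschitz losses, as in [1].

**Spectral Recovery of Probability Matrices.** Following Huang et al. [8], Jain and Orlitsky [9] gave an efficient spectral method whose $\ell_1$ error is minimax up to logarithms, without bounds on the entries. In our notation that rate is $\sqrt{r/m_*}$. Related results for multinomial sampling appear in [6,10]. The slow rate below is therefore a property of the penalized likelihood.

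**Lower Bounds for Convex Estimators.** Salakhutdinov and Srebro [12] showed with a block example that the nuclear norm suffers under nonuniform sampling, and proposed weighting it by the marginals. Theorem 2 adapts their idea. Such weights do not help in Theorem 3, where the marginals are uniform. Arguments that play overfitting against shrinkage are known for penalized least squares [3,16]. We also use the principle that a function orthogonal to low degree polynomials gives a matrix of small spectral norm. It comes from communication complexity [11,13].

## 3 Noisy Matrix Recovery

### 3.1 Model and Notation

Write $k=m_*$. Image $i\le n$ receives $k$ tags drawn from column $i$ of $P\in\mathbb R^{m\times n}$, and all draws are independent. Let $D$ be the matrix of counts. We rescale so that typical probabilities have order one:
$$p=mP,\qquad q=mQ,\qquad y=mD/k.$$

For $m\times n$ matrices, products, functions and inequalities are entrywise, and $\mathbf 1$ is the matrix of ones. Let
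$$\langle X,X'\rangle=\frac1{mn}\sum_{j,i}X_{ji}X'_{ji},\qquad \langle X\rangle_j=\frac1n\sum_iX_{ji}.$$
Put $\|X\|_1=\langle|X|,\mathbf 1\rangle$, $\|X\|_2^2=\langle X,X\rangle$ and $\|X\|_\infty=\max|X_{ji}|$. The norms $\|X\|_{tr}$ and $\|X\|_{op}$ are the nuclear and spectral norms of $X/\sqrt{mn}$, and they are dual under $\langle\cdot,\cdot\rangle$. The loss $\frac1n|Q-P|_1$ of [7] equals $\|q-p\|_1$.

Let $\Delta$ be the set of nonnegative matrices whose columns have average one. For $0\le b\le1\le a$, let
$$\mathcal P(r,a,b)=\{p\in\Delta:\ \operatorname{rank}p\le r,\ b\le p\le a\}.$$
Thus $a=m\mu_+$ and $b=m\mu_-$.

### 3.2 The Estimator

For $\lambda>0$ and a cap $\bar a\in[1,\infty]$, let $\hat q$ be any solution of
$$\min_{q\in\Delta,\ q\le\bar a}\ \mathcal L(q):=-\langle y,\log q\rangle+\lambda\|q\|_{tr}.\tag{1}$$
For $\bar a=\infty$ this is program (1) of [7], on the closure of its domain, with $\varepsilon=\lambda\sqrt{mn}$.

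## 4 Theoretical Limits of TCMR

**Theorem 1.** *Let $p\in\mathcal P(r,a,b)$ and $n\ge mk^2\log m$. Put $b'=\max\{b,\sqrt{ra/k}\}$, and take $\bar a=a$ and $\lambda=18/\sqrt{kb'}$. With probability at least $1-e^{-cn/k^2}$,*
$$\|\hat q-p\|_1\le C\min\Big\{\Big(\frac{ra}{kb}\Big)^{1/2},\Big(\frac{ra}k\Big)^{1/4}\Big\},$$
*where $c,C>0$ are absolute constants.*

The lower bounds concern the regime
$$k\ge k_0,\qquad m\ge k^{100},\qquad n\ge m^{100}.\tag{2}$$
We have not optimized these exponents.

**Theorem 2.** *There are absolute constants $k_0,c>0$ with the following property. Assume (2), $r\ge2$, $a\ge\log^2k$ and $ra\le k$. Then there is $p\in\mathcal P(r,a,1/2)$ such that, with probability at least $1-1/n$, every solution of (1), for every $\lambda>0$ and $\bar a\in[a,\infty]$, satisfies*
$$\|\hat q-p\|_1\ge c\sqrt{ra/k}.$$

**Theorem 3.** *For every $\zeta>0$ there are constants $r,a,k_0$ with the following property. Assume (2). Then there is $p\in\mathcal P(r,a,0)$, with positive entries and all row averages equal to one, such that, with probability at least $1-1/n$, every solution of (1), for every $\lambda>0$ and $\bar a\in[a,\infty]$, satisfies*
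$$\|\hat q-p\|_1\ge k^{-1/4-\zeta}.$$

Theorem 2 matches the first term of Theorem 1 at $b=1/2$, up to a constant. Theorem 3 matches the exponent of $k$ in the second term as the rank grows. Since (2) allows $m$ and $n$ to be polynomial in $k$, factors of $\log(n+m)$ cannot close the gap to $k^{-1/2}$.

### 4.1 Proof of the Upper Bound

Let $\rho=ra/(kb')$. We must show $\|\hat q-p\|_1^2\le C\rho$, so we may assume $\rho<1/2$. Then $a\le k$ and $\rho\ge1/k$. Put $p'=(1-\rho)p+\rho\mathbf 1$. It satisfies $b'\le p'\le a$ and $p\le2p'$. Its rank is at most $r$, because the row space of $p$ contains the constant vector.

For $R>0$, let $Z$ be the supremum of $\langle y-p,\log(q/p')\rangle$ over all $q$ with $p'/2\le q\le a$ and $\|q-p'\|_{tr}\le R$. The function $\log(1+x)$ is 2-Lipschitz for $x\ge-1/2$. Symmetrization and contraction give $\mathbb EZ\le4R\,\mathbb E\|\Xi\|_{op}$, where $\Xi$ is $y/p'$ with an independent random sign attached to each draw.

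For independent positive semidefinite $m\times m$ matrices $X_i$ of norm at most $L$, the matrix Chernoff bound [14, Theorem 5.1.1] gives
$$\mathbb E\lambda_{\max}\Big(\sum X_i\Big)\le2\lambda_{\max}\Big(\sum\mathbb EX_i\Big)+L\log m.$$
Applied to the outer products of the columns of $\Xi$, it yields
$$\mathbb E\|\Xi\|_{op}^2\le\frac4{kb'}+\frac{m\log m}{nb'^2}\le\frac5{kb'}.$$
One draw changes $Z$ by at most $\log(2k^2)/(nk)$. By McDiarmid's inequality, $Z\le\lambda R/2+\rho$ with the stated probability.

For $0\le t\le1/2$ put $X=t(\hat q-p')$, $q_t=p'+X$ and $H=\|\sqrt{q_t}-\sqrt{p'}\|_2$. Convexity gives $\mathcal L(q_t)\le\mathcal L(p')$. Splitting $X$ along the singular spaces of $p'$ gives
$$\|p'\|_{tr}-\|q_t\|_{tr}\le2\sqrt{2r}\|X\|_2-\|X\|_{tr}\le4\sqrt{2ra}\,H-\|X\|_{tr}.$$
Squared Hellinger distance is at most Kullback–Leibler divergence, and $\langle p,\log(p/p')\rangle\le2\rho$. Hence, whenever $\|X\|_{tr}\le R$,
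$$\tfrac12H^2+\lambda\|X\|_{tr}\le5\rho+\tfrac12\lambda R+4\lambda\sqrt{2ra}\,H.$$
Since $\lambda^2ra=324\rho$, this implies $H^2/4+\lambda\|X\|_{tr}\le C_1\rho+\lambda R/2$ for an absolute constant $C_1$.

Choose $R=4C_1\rho/\lambda$. Then $\|X\|_{tr}\le R$ implies $\|X\|_{tr}\le3R/4$. By continuity these inequalities hold up to $t=1/2$, where $H^2\le12C_1\rho$. At that point $\|\sqrt{\hat q}-\sqrt{p'}\|_2\le4H$. Therefore
$$\|\hat q-p\|_1\le2\|\sqrt{\hat q}-\sqrt p\|_2\le C\sqrt\rho.\qquad\square$$

### 4.2 Supporting Lemmas for the Lower Bounds

From now on assume (2) and $p\le k$. By Hoeffding's inequality, an average over the images of independent variables bounded by $m^5$ is within $m^{-15}$ of its mean, except with probability $e^{-\sqrt n}$. We use at most $m^{10}$ events of this kind, and say that their intersection holds *with high probability*. The symbol $o(1)$ refers to $k\to\infty$.

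**Lemma 1.**

*(a) For a fixed matrix $0\le\psi\le k^2$, with high probability*
$$\|\psi(y-p)\|_{op}^2\le k^{-1}\max_j\langle p\psi^2\rangle_j+m^{-10}.$$

*(b) Every solution of (1) satisfies $\|\hat q\|_{tr}\le1+2/\lambda$.*

*(c) With high probability, $\frac km\langle y,q\rangle\le\|q-p\|_1+k^{-10}$ for all $q\in\Delta$.*

*Proof.* (a) Column $i$ of $y$ has covariance at most $\frac mk\operatorname{diag}(p_{\cdot i})$. Apply Hoeffding's inequality to each entry of the $m\times m$ Gram matrix of $\psi(y-p)$.

(b) Replacing $\hat q$ by $(\hat q+\mathbf 1)/2$ raises the first term of $\mathcal L$ by at most $\log2$. It lowers the second by at least $\lambda(\|\hat q\|_{tr}-1)/2$.

(c) Let $O$ be the indicator matrix of $\{D>0\}$. The fraction of images with a repeated tag is at most $2k^3/m$. Thus $\langle D,q\rangle\le\langle O,q\rangle+2k^4/m$, while $\langle O,q\rangle\le\|q-p\|_1+k^2/m$. $\square$

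The next lemma bounds the cost of placing spikes at the observed entries. Define the seminorm
$$S(X)=\frac{\sqrt k}m\sum_j\langle yX^2\rangle_j^{1/2}.$$

**Lemma 2.** *Let $g\in\Delta$ with $g\le k^2$, let $w$ be a positive matrix, and suppose $\chi:=2k\|w-g\|_\infty/m\le1$. There is $q[g,w]\in\Delta$ that equals $w$ at the observed entries, is at most $2g$ elsewhere, and satisfies*
$$\|q[g,w]\|_{tr}\le\|g\|_{tr}+S(w-g)+\chi\big(\|g\|_{tr}+S(g)\big).$$

*Proof.* Take the matrix with entries
$$(1-\chi_i)g_{ji}+O_{ji}(w_{ji}-g_{ji}+\chi_ig_{ji}),\qquad \chi_i=\frac{\sum_jO_{ji}(w_{ji}-g_{ji})}{m-\sum_jO_{ji}g_{ji}}.$$
Its columns have average one, and $|\chi_i|\le\chi$. The first summand has nuclear norm at most $(1+\chi)\|g\|_{tr}$. Bound the nuclear norm of the second by the sum of the norms of its rows, and use $O\le ky/m$. $\square$

Lemma 1(b) allows two reductions.

- If $\lambda\ge k$, then $\|\hat q-\mathbf 1\|_2^2\le\|\hat q\|_{tr}^2-1=o(1)$. Our examples stay a constant distance from $\mathbf 1$, so the error is then at least a constant.
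- If $1/k\le\lambda\le k$, round $\lambda$ up to a multiple of $k^{-10}$. For the rounded value, $\hat q$ is a *near-solution*: it is feasible, has nuclear norm at most $3k$, and minimizes $\mathcal L$ up to $k^{-8}$.

A union bound over this grid will make our statements simultaneous in $\lambda$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column and row spaces of $p$. Let $Y$ be the polar factor of $p$, scaled so that $\|Y\|_{op}=1$ and $\langle Y,p\rangle=\|p\|_{tr}$. The following comparison drives both lower bounds.

**Lemma 3.** *Fix $\lambda\in[1/k,k]$, matrices $\psi,w$ with entries in $[k^{-2},k^2]$, and $g\in\Delta$ with $\|g\|_\infty,\|g\|_{tr}\le k^2$. Put $\Xi=\psi(y-p)$. Suppose that*
$$\max_j\langle p\psi^2\rangle_j\le\lambda^2k+k^{-10},$$
*and that each column $v$ of $\Pi\Xi$ satisfies $\mathbb E(\|v\|_\infty-\beta)_+\le k^{-5}$. Let $\kappa=2\lambda\|Y\|_\infty+\beta$. With high probability, for every cap $\bar a\ge\max\{\|w\|_\infty,2\|g\|_\infty\}$, every near-solution $q$ satisfies*
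$$\begin{aligned}\langle p\psi-\mathbf 1,q\rangle+\kappa\|q-p\|_1\ \ge\ &\langle p,\log(\psi w)\rangle-\frac{\lambda\sqrt k}m\sum_j\langle p(w-g)^2\rangle_j^{1/2}\\&+\lambda(\|p\|_{tr}-\|g\|_{tr})-k^{-3}.\end{aligned}\tag{3}$$

*Proof.* From $-\log q\ge1+\log\psi-\psi q$ we get
$$-\langle y,\log q\rangle\ge\langle y,\log\psi\rangle-\langle p\psi-\mathbf 1,q\rangle-\langle\Xi,q\rangle.\tag{4}$$
By Lemma 1(a), $\|\Xi\|_{op}\le\lambda':=\lambda+k^{-9}$. So $\lambda'Y+(I-\Pi)\Xi(I-\Pi')$ has spectral norm at most $\lambda'$, and
$$\lambda'\|q\|_{tr}\ge\lambda'\|p\|_{tr}+\big\langle\lambda'Y+\Xi-\Pi\Xi-(I-\Pi)\Xi\Pi',\ q-p\big\rangle.$$
Hoeffding's inequality, applied along an orthonormal basis of the row space, gives $\|\Xi\Pi'\|_2\le m^{-10}$. This also makes $\langle\Xi,p\rangle$ negligible. Each column of $|q-p|$ has average at most 2, so
$$|\langle\Pi\Xi,q-p\rangle|\le\beta\|q-p\|_1+3k^{-5}.$$
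Using $\|q\|_{tr}\le3k$, we obtain
$$\lambda\|q\|_{tr}\ge\lambda\|p\|_{tr}+\langle\Xi,q\rangle-\kappa\|q-p\|_1-k^{-4}.\tag{5}$$
Add (4) and (5), and use $\mathcal L(q)\le\mathcal L(q[g,w])+k^{-8}$. Lemma 2 applies with $\chi\le2k^3/m$. Finally replace $y$ by $p$ in the remaining averages, all of which involve fixed matrices. $\square$

### 4.3 Impact of the Loss Function

Suppose that all row averages of $p$ equal one, as in Theorem 3. Lemma 1(a) gives $\|y-p\|_{op}\le2/\sqrt k$. The unconstrained minimizer of
$$\tfrac12\|q-y\|_2^2+2k^{-1/2}\|q\|_{tr}$$
soft-thresholds the singular values of $y$. It has rank at most $r$ and lies within $4/\sqrt k$ of $p$ in spectral norm. Its $\ell_1$ error is therefore at most $4\sqrt{2r/k}$. This standard argument (compare [10]) shows that the same penalty attains the square-root rate when it is paired with the square loss.

## 5 Hard Tag Matrices

Throughout this section, $\delta=\|\hat q-p\|_1$ and $\Lambda=\lambda\sqrt k$.

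### 5.1 Unequal Tag Frequencies: Proof of Theorem 2

**The matrix.** Form $r-1$ groups of $2\lceil2m/((r-1)a)\rceil$ tags each. Call these tags *heavy* and the rest *light*. The heavy tags form a fraction $f\in[4/a,5/a]$ of the vocabulary. Put
$$A=\frac1{2f}\in\Big[\frac a{10},\frac a8\Big],\qquad\eta=\frac1{2(1-f)}\in\Big[\frac12,1\Big].$$
Give half of the tags in each group the sign $\sigma_j=1$, and the other half $\sigma_j=-1$. For a tag $j$ in group $l$, let $B_{ji}=\frac1{20}\sigma_j\cos(2\pi li/n)$. Define $p=A(1+B)$ on heavy rows and $p=\eta$ on light rows. Each class has mass $1/2$ in every column.

Let $\bar p$ be the vector of row averages. The matrix $p$ is the sum of $r$ rank one matrices that are orthogonal on both sides. One has all columns equal to $\bar p$ and has norm of order $\sqrt a$. Each of the others is supported on one group and has norm of order $\sqrt{a/r}$. Hence $p\in\mathcal P(r,a,1/2)$ and $\|Y\|_\infty\le C\sqrt{ra}$.

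Suppose that $\delta\le\delta_0:=c_1\sqrt{ra/k}$, where $c_1$ is a small absolute constant.

**Step 1: the penalty cannot be weak.** Let $w_1$ and $w_0$ be the averages of $\hat q$ over the heavy and the light draws. Apply Lemma 1(a) with $\psi_{ji}=\bar p_j^{-1/2}$. Test $\hat q$ against $\psi(y-p)$, with or without its heavy rows. Since the heavy rows contribute at most $0.55A$ to $\langle p,\hat q\rangle$, this gives
$$\|\hat q\|_{tr}\ge\sqrt k\Big[\frac{(w_1-1.1A)_+}{2\sqrt A}+\frac{w_0}{2\sqrt\eta}-2\Big].\tag{6}$$
Let $(g,w)=(2A,\max\{w_1,2A\})$ on heavy rows and $(g,w)=(0,w_0)$ on light rows. By Lemma 1(c), $\chi\le6\delta+o(1)$. The matrix $q'=q[g,w]$ respects the cap. Lemma 2 and (6) give
$$\|q'\|_{tr}-\|\hat q\|_{tr}\le\sqrt k\Big[\frac{(w_1-2A)_+-(w_1-1.1A)_+}{2\sqrt A}+4+C\chi\sqrt A\Big].\tag{7}$$
By Jensen's inequality, the likelihood of $q'$ is at least that of $\hat q$. If $w_1\ge1.5A$, the right side of (7) is negative, because $A$ is large and $\chi$ is small. This contradicts optimality.

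So $w_1<1.5A$. Then $q'$ lowers the first term of $\mathcal L$ by at least $0.49\log(4/3)>0.1$, and therefore
$$0.1\le\Lambda(4+C\chi\sqrt A).$$
If $\lambda\le1$, then (6) and Lemma 1(b) give $\lambda w_0\le10$, so that $\Lambda\chi\sqrt A=o(1)$. In all cases $\Lambda\ge1/50$.

**Step 2: a strong penalty causes bias.** Pass to the grid of Section 4.2. Put $\gamma=\min\{1,\Lambda\sqrt\eta\}$. Take $\psi=1/p$ on heavy rows and $\psi=\gamma/\eta$ on light rows. Then $\langle p\psi^2\rangle_j\le\Lambda^2$ for all $j$.

Each entry of $\Pi\Xi$ is a sum of at most two terms, one from $\bar p$ and one from the sign vector of its group. Each term is a centered average of $k$ independent variables whose size and variance are $O(r)$. A column has at most $2r$ distinct entries. Bernstein's inequality thus allows $\beta=C\sqrt{r/k}\log k$. Since $a\ge\log^2k$ and $\Lambda\ge1/50$, we get $\kappa\le C\lambda\sqrt{ra}$.

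Let $\vartheta=\sqrt{c_1ra/k}$.

- On heavy rows, put $g=w=(1+2\delta_0)A(1+(1-\vartheta)B)$.
- On light rows, put $g=(1-2\delta_0)\eta$. Put $w=\eta/\gamma$ if $\gamma<1$, and $w=g$ if $\gamma=1$.

The orthogonal decomposition of $p$ shows that
$$\|p\|_{tr}-\|g\|_{tr}\ge(c\vartheta-C\delta_0)\sqrt{ra}.$$
If $\gamma<1$, the other terms in (3) satisfy
$$\langle p\psi-\mathbf 1,\hat q\rangle\le-(1-\gamma)(\tfrac12-\delta_0),\qquad\langle p,\log(\psi w)\rangle\ge\delta_0-C\vartheta^2,$$
$$\frac\Lambda m\sum_j\langle p(w-g)^2\rangle_j^{1/2}=\frac{1-\gamma}2+\gamma\delta_0.$$
If $\gamma=1$, the first and third of these quantities vanish, and the second is at least $-C\vartheta^2$. In both cases (3) reduces to
$$(c\vartheta-C\delta_0)\lambda\sqrt{ra}\le C\vartheta^2+k^{-3}.$$
Since $\lambda\sqrt{ra}\ge\sqrt{ra/k}/50$, this is false for small $c_1$ and large $k$. $\square$

### 5.2 A One-Dimensional Problem

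We next study the rescaled likelihood near a zero of order $2\nu$. Fix an integer $\nu\ge13$ and put $h(u)=u^{2\nu}$. For $u\ne0$ and $v\ge0$ define
$$\varphi(u,v)=\min_{w>0}\Big\{h\log\frac hw+v-h+\frac h2(w-v)^2\Big\}=\max_{\gamma>0}\Big\{h\log\gamma-(\gamma-1)v-\frac{\gamma^2}{2h}\Big\}.\tag{8}$$
The optimizers satisfy $w(w-v)=1$ and $\gamma=h/w$, and substitution shows that the two values agree. Here $v$ represents the estimate at unobserved entries, and $w$ represents it at observed entries.

The function $\varphi$ is convex in $v$. Its derivative $1-h/w$ has the sign of $v-h+1/h$. For a polynomial $F$ of degree at most $\nu-1$, let
$$\Phi(F)=\int_{\mathbb R}\varphi(u,h+F)\,du$$
if $h+F\ge0$ everywhere, and let $\Phi(F)=\infty$ otherwise. The integral converges absolutely, since $-1/(2h)\le\varphi\le CF^2/h$ for large $|u|$.

The next lemma shows that the best correction $F$ must have degree close to $\nu$.

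**Lemma 4.** *There is a polynomial $F_*$ of degree at most $\nu-1$ such that $\Phi(F_*)<\Phi(F)$ for all $F$ of degree at most $\nu-11$.*

*Proof.* Taking $\gamma=\min\{h,1\}$ in (8) gives
$$\Phi(F)\ge\int_{-1}^1(1-h)(h+F)\,du-C.$$
Since $h+F\ge0$, the sublevel sets of $\Phi$ are bounded. They are closed by Fatou's lemma. So $\Phi$ has a minimizer $F_0$ among polynomials of degree at most $\nu-11$.

It suffices to find a polynomial $f$ of degree at most $\nu-1$ such that $h+F_0+xf\ge0$ for small $x>0$ and
$$\int f\,\partial_v\varphi(u,h+F_0)\,du<0.\tag{9}$$
Convexity and monotone convergence then give $\Phi(F_0+xf)<\Phi(F_0)$ for small $x$.

If $F_0=0$, then $0<\partial_v\varphi=w^{-2}\le\min\{1,h^{-2}\}$, and $f=c-u^2$ works for small $c>0$.

Suppose $F_0\ne0$. Let $f_1$ be the monic polynomial whose zeros are those of $h+F_0$ in $[-1,1]$, with multiplicity. These multiplicities are even, so $f_1\ge0$. Let $f_2$ be a polynomial whose zeros are the real zeros of $1+hF_0$, with multiplicity, and choose its sign so that $f_2(1+hF_0)\le0$. Then $f=f_1f_2$ satisfies (9).

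To bound its degree, consider the operator
$$\mathcal D=\Big(u\frac d{du}-2\nu\Big)\Big(u\frac d{du}+2\nu\Big).$$
It annihilates both $h$ and $1/h$, and it multiplies $u^i$ by $i^2-4\nu^2$. Hence $\mathcal DF_0$ is a nonzero polynomial of degree at most $\nu-11$. It vanishes at 0 to the same order as $h+F_0$.

By Rolle's theorem, each factor of $\mathcal D$ loses at most one zero, counted with multiplicity, on an interval that avoids 0. Apply this to $h+F_0$ on $[-1,0)$ and $(0,1]$, and to $F_0+1/h$ on $(-\infty,-1)$ and $(1,\infty)$. The zeros so counted, together with the zero of $h+F_0$ at 0, number at most $(\nu-11)+8$.

The identity $F_0+1/h=(h+F_0)+(1/h-h)$ shows that $1+hF_0$ has no zeros in $(-1,1)$ and at most simple zeros at $\pm1$. Thus $\deg f\le\nu-1$.

Finally, $f/(h+F_0)$ is bounded near infinity and near the zeros of $h+F_0$ in $[-1,1]$. At a zero of $h+F_0$ outside $[-1,1]$ we have $1+hF_0=1-h^2<0$, so $f>0$ nearby. Therefore $h+F_0+xf\ge0$ for small $x>0$. $\square$

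Call a pair $(\gamma,G)$ of measurable functions *admissible* if $\gamma\le1+G$ and, for some $R\ge1$,

- $(\gamma,G)=(1,0)$ outside $[-R,R]$, and
- $G$ and $\log(\gamma/h)$ are bounded on $[-R,R]\setminus\{0\}$.

On this convex set define the concave functional
$$\Psi(\gamma,G)=\int\Big[h(\log\gamma-G)-\frac{\gamma^2}{2h}\Big]du.$$

**Lemma 5.** *There is an admissible pair with $\Psi(\gamma,G)>\Phi(F_*)$ and $\int u^iG\,du=0$ for $0\le i\le\nu-11$.*

*Proof.* For every $F$ of degree at most $\nu-11$,
$$\sup_{\gamma,G}\Big\{\Psi(\gamma,G)-\int GF\Big\}\ge\Phi(F).\tag{10}$$
If $h+F\ge0$, take the maximizer $\gamma$ in (8) and $G=\gamma-1$ on $[-R,R]$, and let $R\to\infty$. Otherwise take $G$ large on an interval where $h+F<0$.

Consider the convex set of points $\big(x,(\int u^iG)_{i\le\nu-11}\big)$ with $x\le\Psi(\gamma,G)$. If the lemma fails, this set misses the ray $\{(x,0):x>\Phi(F_*)\}$. Separation in finite dimensions gives $\alpha\ge0$ and a polynomial $F$ of degree at most $\nu-11$, not both zero, such that
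$$\alpha\Psi(\gamma,G)-\int GF\le\alpha\Phi(F_*)$$
for all admissible pairs.

If $\alpha>0$, then (10) contradicts Lemma 4. If $\alpha=0$, take $G=-\frac12\operatorname{sign}F$ and $\gamma=\min\{h,\frac12\}$ on $[-1,1]$. This forces $F=0$, again a contradiction. $\square$

### 5.3 Equal Tag Frequencies: Proof of Theorem 3

Fix $\nu\ge\max\{13,5/\zeta\}$, and take $F_*,\gamma,G$ from Lemmas 4 and 5. Constants now depend on $\nu$ only.

**The matrix.** Let $s=40\nu^2+4$. Let $\omega$ be the density of the inner product of two independent uniform points of $S^{s-1}$. It is bounded and continuous on $\mathbb R$, and $\omega(0)>0$. Write $[\phi]=\int\phi(t)\omega(t)\,dt$, and put
$$p_l(t)=c_lt^{2l},\qquad c_l=1/[t^{2l}].$$
The constants $c_l$ increase strictly with $l$.

A *design* will mean a finite set in $S^{s-1}$ on which every polynomial of degree at most $4\nu+2$ has its spherical average. Designs of every size $M\ge M_0(\nu)$ exist [4]. Split the tags and the images into groups with sizes between $M_0$ and $2M_0$. Assign to each group an independent, uniformly random rotation of a design.

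This gives points $x_j$ for the tags and $z_i$ for the images. We identify a function $\phi(t)$ with the matrix $(\phi(x_j\cdot z_i))$, and we take
$$p=p_\nu.$$
Almost surely its entries are positive. The design property has three consequences.

1. A polynomial $\phi$ of degree at most $4\nu+2$ has all row and column averages equal to $[\phi]$. In particular, $p\in\Delta$ and its row averages equal one.
2. The matrix $t^l$ has entries $x_j^{\otimes l}\cdot z_i^{\otimes l}$. So its rank is at most $s^l$ and $\|t^l\|_{tr}\le1$. Equality holds in the last bound for $l=2\nu$, because the two families of tensors have the same second moments. Thus $\operatorname{rank}p\le r:=s^{2\nu}$ and $\|p\|_{tr}=c_\nu$.
3. The singular vectors of $p$ are polynomials of degree at most $2\nu$. When they have mean square one on the design, they have mean square one on the sphere, and so they are bounded by a constant. Thus $\|Y\|_\infty\le C$.

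Suppose $p\psi\le C$ and $\psi\le k$. In the basis of item 3, each coordinate of a column of $\Pi\Xi$ is a centered average of $k$ independent variables whose size and variance are $O(\|\psi\|_\infty)$. By Bernstein's inequality, Lemma 3 applies with
$$\kappa\le C\big(\lambda+\sqrt{\|\psi\|_\infty/k}\,\log k\big).\tag{11}$$

For each grid value of $\lambda$ we will use a fixed number of functions $\phi$, bounded by $k^{10}$ and chosen independently of the rotations. By Hoeffding's inequality, with probability $1-o(1)$ over the rotations,
$$|\langle\phi\rangle_j-[\phi]|\le m^{-10}\quad\text{for all these }\phi\text{ and all }j.\tag{12}$$

The following lemma turns a distortion on the band into a large $\ell_1$ error. Let $G_\ell(t)=G(t/\ell)$.

**Lemma 6.** *Fix $0<\ell\le1$. With probability at least $1-e^{-k}$ over the rotations, every matrix $X$ satisfies*
$$|\langle G_\ell,X\rangle|\le C\ell^{\nu-9}k^{1/\nu}\|X\|_1+k^{-5}\|X\|_{tr}.$$

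*Proof.* The vanishing moments of $G$ give $|\widehat G(\xi)|\le C\min\{1,|\xi|^{\nu-10}\}$. Split the Fourier integral of $G_\ell$ at frequency $T=k^{1/\nu^2}$, and write $G_\ell=A+B$, where $A$ is the low frequency part. Then
$$\|A\|_\infty\le C(\ell T)^{\nu-9}\le C\ell^{\nu-9}k^{1/\nu},\qquad\|B\|_\infty\le CT.$$

Give the sphere its uniform probability measure. For $\xi>0$, the kernel $e^{\mathrm i\xi x\cdot z}$ acts on spherical harmonics of degree $l$ with eigenvalue
$$\mathrm i^l\,\Gamma(s/2)(2/\xi)^{s/2-1}J_{l+s/2-1}(\xi),$$
where $J$ is the Bessel function [2, Section 9.10]. These Bessel functions are bounded by one. So the integral operator with kernel $B(x\cdot z)$ has norm at most
$$C\int_T^\infty\xi^{1-s/2}\,d\xi\le Ck^{-20}.$$
Here the Fourier integral converges in Hilbert–Schmidt norm, because $\omega$ is bounded. The sum of the fourth powers of the singular values of this operator is therefore at most $CT^2k^{-40}$.

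For the sampled matrix, $\|B\|_{op}^4$ is at most the average of $B_{ji}B_{ji'}B_{j'i}B_{j'i'}$ over $j,j',i,i'$. The mean of this average differs from the sum just bounded by $O(T^4/m)$, which accounts for indices in a common group. One rotation changes the average by $O(T^4/m)$ for a group of tags and by $O(T^4/n)$ for a group of images. McDiarmid's inequality gives $\|B\|_{op}\le k^{-5}$ with the stated probability. $\square$

Fix rotations for which (12) holds and Lemma 6 holds at all the scales used below, of which there is at most one per grid value. The matrix $p$ is now deterministic. Every competitor below is bounded by a constant that does not depend on the cap. We take $a$ larger than these constants and than $c_\nu$. We may assume that $\delta$ is smaller than a suitable positive constant, since otherwise the theorem holds.

**Step 1: $\Lambda$ is bounded below.** Let $w=\langle y,\hat q\rangle$, regarded also as a constant matrix. Then $w\le\min\{m,\bar a\}$. Lemma 1(a) with $\psi=\mathbf 1$ gives
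$$\|\hat q\|_{tr}\ge\sqrt k\,\big(w-[p^2]-C\delta-o(1)\big).$$
Let $g=p_{\nu+1}$. We have $\langle y,(w-g)^2\rangle\le(w-\langle y,g\rangle)^2+C$. If $w\ge2\|g\|_\infty$, Lemmas 1(c) and 2 give
$$\|q[g,w]\|_{tr}\le\sqrt k\,\big(w-[pg]+C/w+C\delta+o(1)\big).$$
By Jensen's inequality, the likelihood of $q[g,w]$ is at least that of $\hat q$. Since $\lambda>0$, its nuclear norm must also be at least that of $\hat q$. Therefore
$$[pg]-[p^2]\le C/w+C\delta+o(1).$$
The left side is the covariance of $p$ and $g/p$ under the density $p\omega$. Both functions increase strictly with $|t|$, so it is a positive constant. Hence $w\le W_0$ for a constant $W_0$.

Comparison with $q[\mathbf 1,eW_0]$ now gives
$$-\log W_0\le\mathcal L(\hat q)\le-\log W_0-1+C\Lambda.$$
Thus $\Lambda\ge\Lambda_0$ for a constant $\Lambda_0>0$. We may now pass to the grid of Section 4.2.

**Step 2: the main range.** For $0<\ell\le1$ put $u=t/\ell$ and $\eta=c_\nu\ell^{2\nu}$, so that $p(t)=\eta h(u)$. Let $\psi_\ell(t)=\gamma(u)/p(t)$, and define
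$$\Lambda(\ell)^2:=[p\psi_\ell^2]=\frac\ell\eta\int\frac{\gamma^2}h\,\omega(\ell u)\,du.$$
This is continuous in $\ell$, and it has order $\ell^{1-2\nu}$ for small $\ell$. Let $\ell_0$ be a small constant and let $\ell_1=k^{-1/(4\nu-1/2)}$.

Suppose $\Lambda(\ell_0)\le\Lambda\le\Lambda(\ell_1)$. Choose $\ell\in[\ell_1,\ell_0]$ with $\Lambda(\ell)=\Lambda$, and take $\psi=\psi_\ell$. Since $k^{-1/2}\le\ell^{2\nu-1/4}$, we have, using (11),
$$\lambda\le C\ell^{\nu+1/4},\qquad\kappa\le C\ell^{\nu-1/4}\log k.\tag{13}$$

Let $w_*(u)\ge1$ be the minimizer in (8) for $v=h+F_*$. Put
$$\mu=\eta\,[F_*(t/\ell)],\qquad g=\frac{p+\eta F_*(t/\ell)}{1+\mu},\qquad w=\frac{\eta\,w_*(t/\ell)}{1+\mu}.$$
The coefficients of the polynomial $\eta F_*(t/\ell)$ are $O(\ell^{\nu+1})$. Hence $\mu=O(\ell^{\nu+1})$, $g\in\Delta$ and $\|g-p\|_{tr}\le C\ell^{\nu+1}$.

Use $\log(1+\mu)\le\mu$, and apply the arithmetic–geometric mean inequality to the product $\Lambda(\ell)[p(w-g)^2]^{1/2}$. This gives
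$$\begin{aligned}&[p\log(\psi w)]-\Lambda[p(w-g)^2]^{1/2}-[pG_\ell]\\&\qquad\ge\eta\ell\Big\{\int\Big(h(\log\gamma-G)-\frac{\gamma^2}{2h}-\varphi(u,h+F_*)\Big)\omega(\ell u)\,du-C|\mu|\Big\}.\end{aligned}$$
By dominated convergence, the expression in braces tends to $\omega(0)(\Psi(\gamma,G)-\Phi(F_*))>0$ as $\ell\to0$. For small $\ell_0$, the right side is therefore at least $c\ell^{2\nu+1}$.

Now apply (3) and (12). Since $p\psi-1\le G_\ell$ and $\hat q\ge0$,
$$c\ell^{2\nu+1}\le\langle G_\ell,\hat q-p\rangle+\kappa\delta+C\lambda\ell^{\nu+1}+2k^{-3}.$$
By (13), the last two terms can be absorbed on the left when $\ell_0$ is small and $k$ is large. Lemma 6, with $\|\hat q-p\|_{tr}\le4k$, then gives
$$c\ell^{2\nu+1}\le C\ell^{\nu-9}k^{1/\nu}\delta.$$
Consequently
$$\delta\ge c\,\ell_1^{\nu+10}k^{-1/\nu}\ge c\,k^{-1/4-4/\nu}.\tag{14}$$

**Step 3: bounded $\Lambda$.** Suppose $\Lambda_0\le\Lambda\le\Lambda(\ell_0)$. For $\tau>0$ define $w>0$ by $w(w-p)=\tau$, and put $\psi=1/w$. As $\tau$ increases, $[p\psi^2]$ decreases continuously from $\infty$ to 0. Choose $\tau$ with $[p\psi^2]=\Lambda^2$. It lies in a fixed compact subset of $(0,\infty)$.

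Let $f=p_{\nu+1}-p$ and $g=p+\vartheta f$, with $0<\vartheta<1$. The function $p\psi$ increases strictly with $|t|$. The covariance argument of Step 1 and compactness give $[p\psi f]\ge c$. Since $w-p=\tau\psi$, we have $[(p\psi-1)p]=-\tau\Lambda^2$ and
$$\Lambda[p(w-g)^2]^{1/2}\le\frac{\tau\Lambda^2}2+\frac{[p(\tau\psi-\vartheta f)^2]}{2\tau}\le\tau\Lambda^2-c\vartheta+C\vartheta^2.$$
Also $|p\psi-1|\le1$, and both $\lambda$ and $\kappa$ are $o(1)$. So (3) yields
$$2\delta\ge c\vartheta-C\vartheta^2-o(1).$$
A small constant $\vartheta$ gives $\delta\ge c$.

**Step 4: large $\Lambda$.** Suppose $\lambda\ge\lambda_1:=\Lambda(\ell_1)/\sqrt k$. The number $\lambda_1$ has order $\ell_1^{\nu+1/4}$. Take
$$\psi=1/\max\{p,\ C_2\ell_1^{2\nu}\}.$$
For a large constant $C_2$ we have $[p\psi^2]\le\Lambda(\ell_1)^2$. Moreover,
$$p\psi\le1,\qquad[p\log(p\psi)]\ge-C\ell_1^{2\nu+1},\qquad\kappa\le C\lambda\ell_1^{-1/2}\log k.$$
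For $\vartheta\le1/2$, let $g=(1-\vartheta)p+\vartheta p_{\nu-1}$ and $w=\max\{g,k^{-2}\}$. Item 2 gives $\|p\|_{tr}-\|g\|_{tr}\ge\vartheta(c_\nu-c_{\nu-1})$. We also have
$$[p\log(p/w)]\le[(p-g)^2/g]\le2\vartheta^2[(p-p_{\nu-1})^2/p]\le C\vartheta^2.$$
Thus (3) gives
$$\kappa\delta\ge c\lambda\vartheta-C\vartheta^2-C\ell_1^{2\nu+1}-\lambda k^{-3/2}-2k^{-3}.$$
Take $\vartheta$ to be a small constant multiple of $\lambda_1$. Since $\ell_1^{2\nu+1}=o(\lambda_1^2)$, the right side is at least $c\lambda\lambda_1$. So $\delta\ge c\,\ell_1^{\nu+3/4}/\log k$, which is stronger than (14).

These steps and the reduction for $\lambda\ge k$ cover every $\lambda>0$. For large $k$, each case gives $\delta\ge k^{-1/4-5/\nu}\ge k^{-1/4-\zeta}$. $\square$

## 6 Conclusions

With a cap on the entries, the guarantee for nuclear-norm penalized likelihood can be improved in two ways. The squared error becomes linear in $\mu_+/\mu_-$, and a fourth-root $\ell_1$ bound holds without any lower bound on the probabilities. For large vocabularies and collections, no choice of the regularization parameter improves the linear factor, or improves the exponent $1/4$ for all fixed ranks. When tags are equally frequent, the square loss can be polynomially more accurate than the likelihood.

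Some questions remain. Our upper bound uses the cap, so for the uncapped program we have proved only lower bounds. The rank in Theorem 3 grows as $\zeta\to0$, and we do not determine the exponent at a given small rank. Finally, we do not claim that the matrix in Theorem 3 has a small nonnegative factorization, and mixtures of a few topics may admit a better exponent.

## References

1. Alquier, P., Cottet, V., Lecué, G.: Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. Annals of Statistics 47 (2019)
2. Andrews, G.E., Askey, R., Roy, R.: Special Functions. Cambrid University Press (1999)
3. Bellec, P.C.: The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230 (2018)
4. Bondarenko, A., Radchenko, D., Viazovska, M.: Optimal asymptotic bounds for spherical designs. Annals of Mathematics 178 (2013)
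5. Cao, Y., Zhang, A., Li, H.: Multisample estimation of bacterial composition matrices in metagenomics data. Biometrika 107 (2020)
6. Chhor, J., Klopp, O., Tsybakov, A.B.: Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209 (2024)
7. Feng, Z., Feng, S., Jin, R., Jain, A.K.: Image tag completion by noisy matrix recovery. In: ECCV (2014)
8. Huang, Q., Kakade, S.M., Kong, W., Valiant, G.: Recovering structured probability matrices. In: ITCS (2018)
9. Jain, A., Orlitsky, A.: Linear-sample learning of low-rank distributions. In: NeurIPS (2020)
10. McRae, A.D., Davenport, M.A.: Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325 (2019)
11. Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics 67 (2003)
12. Salakhutdinov, R., Srebro, N.: Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. In: NIPS (2010)
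13. Sherstov, A.A.: The pattern matrix method. SIAM Journal on Computing 40 (2011)
14. Tropp, J.A.: An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8 (2015)
15. van de Geer, S.: Empirical Processes in M-Estimation. Cambridge University Press (2000)
16. Zhang, Y., Wainwright, M.J., Jordan, M.I.: Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic Journal of Statistics 11 (2017)
17. Zhu, Z., Li, X., Wang, M., Zhang, A.: Learning Markov models via low-rank optimization. arXiv:1907.00113 (2019)
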